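# A Superpolynomial Lower Bound for Linear Formulations of the Soft Alldifferent Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the flow model of the soft `alldifferent` constraint cannot be strengthened to a compact linear description of its convex hull. Take $n$ variables over $n$ values, in the usual 0/1 encoding, and allow at most $K$ equal pairs. For large $K$ and $n\ge 3\sqrt K$, every linear program that projects onto the convex hull of the solutions has $K^{\Omega(\sqrt{\log K/\log\log K})}$ inequalities. The same holds for suitable domains of size at most two. In contrast, $O(n^2)$ inequalities suffice if up to $\sqrt{2K}$ additional violations may be admitted.

## 1 Introduction

When an `alldifferent` constraint cannot be satisfied, one may ask for a tuple with few violated dis-equalities. This measure of violation is due to Petit, Régin and Bessière [13]. During search, the best solution found so far imposes an upper bound $K$ on the violation.

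Van Hoeve [8] modelled the resulting constraint as a minimum-cost flow problem. He obtained hyper-arc consistency in $O(nm)$ time, for $n$ variables with total domain size $m$. This time is dominated by the flow computation, which has since been reduced to $O(m\sqrt n\log n)$ [4] and to $m^{1+o(1)}$ [2]. Little can therefore be gained in speed.

One may still hope to gain in strength. Hyper-arc consistency finds the assignments that occur in no solution. A solver that uses linear relaxations would like to have all linear consequences of the constraint, that is, its convex hull [15]. For the hard constraint, the network used for filtering also describes the hull. A small network also does so for the other measure of [13], the number of variables that have to change.

We prove that for the number of violated dis-equalities no polynomial-size network does so, and indeed no polynomial-size linear program. For $K=\lfloor n^2/9\rfloor$, the number of inequalities must be $n^{\Omega(\sqrt{\log n/\log\log n})}$. The bound is unconditional, and allows arbitrary auxiliary variables and real coefficients.

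The closest earlier result is the exponential bound of Jia, Svensson and Yuan [10] for bipartite matchings with a prescribed number of red edges. It needs costs on individual variable–value pairs. In the network of [8], costs occur only on the arcs from values to the sink, which is the property that makes filtering fast. We know of no earlier superpolynomial bound for such costs when they are polynomially bounded integers.

Section 2 fixes the definitions. Section 3 gives the upper bounds and constructs a hard instance. The lower bound is proved in Section 4 and discussed in Section 5.

## 2 Background

Write $[n]=\{1,\dots,n\}$. The *load* $\ell_v$ of a value $v$ in a tuple is the number of variables that take it. The *violation* of the tuple is its number of equal pairs, $\sum_v\binom{\ell_v}{2}$. The constraint `soft_alldifferent`$(x_1,\dots,x_n,z)$ requires the violation to be at most $z$. We encode a tuple by the 0/1 vector $y$ with $y_{iv}=1$ exactly when $x_i=v$.

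**Definition 1 (Soft alldifferent polytope).** For domains $D=(D_1,\dots,D_n)$ contained in $[n]$, let $P(D,K)$ be the convex hull of the encodings of the tuples with violation at most $K$. If all domains equal $[n]$, we write $P(n,K)$.

For $K=\max D_z$, this is the face $z=K$ of the convex hull of the constraint. Also, $P(D,K)$ is a face of $P(n,K)$.

**Example 1.** Let $x_1\in\{1\}$, $x_2\in\{1,2\}$, $x_3\in\{1,3\}$ and $z\in\{0,1,2\}$. The constraint is hyper-arc consistent, and all solutions satisfy $y_{21}+y_{31}\le1$. The tuples $(1,1,3)$ and $(1,1,1)$ have violation 1 and 3. Their average has cost 2 and breaks the inequality. Bounding the cost of a fractional flow therefore does not give the hull.

**Definition 2 (Extension complexity).** For a polytope $P$, $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$.

Passing to a face or an affine image does not increase $\mathrm{xc}$. The convex hull of a union of polytopes $P_i$ has extension complexity at most $\sum_i(\mathrm{xc}(P_i)+1)$ [1].

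An inequality and a point form a *tight* pair if equality holds. A *rectangle* is the product of a set of inequalities and a set of points. We use two known theorems.

**Theorem 1 (Yannakakis [17]; see [5, Section 2]).** *Let $P$ be a polytope of positive dimension. Take any finite families of valid inequalities and of points of $P$. The pairs that are not tight can be covered by $\mathrm{xc}(P)$ rectangles that contain no tight pair.*

**Theorem 2 (Janson's inequality [9, Theorem 2.18]).** *Select the elements of a finite set independently at random, and let $\mathcal S$ be a family of nonempty subsets. Let $\eta$ be the expected number of fully selected members. Let $\Delta$ be the expected number of ordered pairs of intersecting, possibly equal, fully selected members. Then the probability that no member is fully selected is at most $\exp(-\eta^2/\Delta)$.*

## 3 Graph-Theoretic Analysis

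### 3.1 What flows can describe

In the network of [8], each variable sends one unit of flow through one of its values to a sink $t$. Each value $v$ has unit-capacity arcs $(v,t)_j$ of cost $j$, for $0\le j<n$. The cost of an integer flow is at least the violation of its tuple, with equality if the cheapest arcs are used.

**Theorem 3.** *Let $K\ge1$.*

*(i) Some polytope $L$ with $\mathrm{xc}(L)=O(n^2)$ satisfies $P(n,K)\subseteq L\subseteq P(n,K+\lfloor\sqrt{2K}\rfloor)$.*

*(ii) $\mathrm{xc}(P(n,K))\le 2^{O(K^{1/3})}n^2$.*

**Proof.** (i) Delete the arcs of cost above $\sqrt{2K}$, which no solution needs. Let $L$ be the projection of the fractional flows of cost at most $K$. The first inclusion is immediate.

A vertex of this set of flows is integer, or lies on an edge of the flow polytope with one end of cost at most $K$. The ends of an edge are integer flows that differ along a single circuit. This circuit visits $t$ at most once, so their costs differ by at most $\sqrt{2K}$.

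(ii) The *profile* of a solution lists, for each $j$, the number $c_j$ of values with load above $j$. It satisfies $\sum_j jc_j\le K$. For a given profile, lead all arcs $(v,t)_j$ through a new vertex of capacity $c_j$. The integer flows of this network yield only solutions, and they yield all solutions with that profile.

By [1], it remains to count profiles. A profile is determined by the multiset of loads that are at least 2. For every $\theta>0$, the number of these multisets is at most
$$e^{\theta K}\prod_{\ell\ge2}\bigl(1-e^{-\theta\binom\ell2}\bigr)^{-1}=\exp\Bigl(\theta K+\sum_{i\ge1}\frac1i\sum_{\ell\ge2}e^{-i\theta\binom\ell2}\Bigr)=\exp\bigl(\theta K+O(\theta^{-1/2})\bigr).$$
Take $\theta=K^{-2/3}$. □

For the variable-based measure one network is enough: lead all arcs $(v,t)_j$ with $j\ge1$ through a single vertex of capacity $K$.

### 3.2 From `soft_alldifferent` to weighted matchings

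**Definition 3 (Sum instance).** A *sum instance* has variables $x$ with domains $D_x$, an integer weight $w_v\ge0$ for each value, a set of *mandatory* values, and a target $T$. A solution gives the variables distinct values of total weight $T$ and uses every mandatory value. The *size* is $\sigma=\sum_x|D_x|+\sum_v(w_v+1)$. The convex hull of the encoded solutions is denoted by $Q$.

**Theorem 4.** *Consider a sum instance that has a solution. If $K\ge4(\sigma+3)^2$ and $n\ge3\sqrt K$, then $Q$ is an affine image of a face of $P(D,K)$, for some domains $D$ of size at most two.*

**Proof.** Raise every weight by one, and raise $T$ by the number of variables. For each value $v$, introduce $w_v$ variables fixed to $v$. Replace each original variable $x$ by a new value $v_x$ and, for each $v\in D_x$, a variable with domain $\{v,v_x\}$. Put $w_{v_x}=|D_x|-1$. We now have $\sigma$ variables and at most $\sigma$ values.

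Represent $x=v$ by giving $v$ to the variable introduced for $(x,v)$, and $v_x$ to the other variables introduced for $x$. A solution of the sum instance then has violation $K_0=T+\sum_v\binom{w_v}2$. In particular, $K_0\le\binom\sigma2\le K$.

By Gauss's theorem on triangular numbers, $K-K_0=\binom{n_1}2+\binom{n_2}2+\binom{n_3}2$ with all $n_i\ge1$. Fix $n_1,n_2,n_3$ further variables to three fresh values. This uses at most $\sigma+3+\sqrt{6K}\le n$ variables in all. Fix each remaining variable to a fresh value of its own. At most $n$ values are used.

The bound on the violation now reads $\sum_v\binom{\ell_v}2\le K_0$, where the sum omits the fresh values. We have
$$\binom{\ell_v}2=\binom{w_v}2+w_v(\ell_v-w_v)+\frac{(\ell_v-w_v)(\ell_v-w_v-1)}2 .$$
The last term is nonnegative, so the linear inequality $\sum_v w_v(\ell_v-w_v)\le T$ is valid. On the face where it is tight, the last terms vanish, and hence $w_v\le\ell_v\le w_v+1$. Make the lower bound tight for each $v_x$, and the upper bound tight for each mandatory value. The vertices of the resulting face represent exactly the solutions of the sum instance. □

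### 3.3 A hard instance

Let $p$ be a sufficiently large prime, let $\mathbb F=\mathbb F_p$, and put
$$k=2p-1,\quad \rho=\lfloor k/10^6\rfloor,\quad r=100k(\rho+1),\quad h=10^8r,\quad N=p^h .$$
Then $10^6\rho\le k\le2\cdot10^6\rho$ and $p^{2kr}\le N^{\rho/8}$.

We first set up a conservation law on an expander, in the manner of Tseitin formulas. These were used for extension complexity in [6].

Fix a loopless multigraph $\Gamma$ on $[k]$ with $100k$ edges, in which any two disjoint sets of at least $k/10$ vertices are joined by an edge. It exists, because independent random edges fail with probability at most $3^k(1-1/50)^{100k}<1$.

Split the coordinates of $\mathbb F^r$ into blocks of length $\rho+1$, one for each edge. Let $E_i$ be the space of vectors supported on the blocks of the edges at vertex $i$. For $e\in\mathbb F^r$, let $\operatorname{div}(e)\in\mathbb F$ be the sum, over its nonzero blocks, of the first nonzero entry of the block. For a space $U$ of row vectors, write $U^\perp=\{e: ue=0\text{ for all }u\in U\}$.

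**Theorem 5.**

*(i) If vectors $e_i\in E_i$, $i\in[k]$, sum to zero, then $\sum_i\operatorname{div}(e_i)=0$.*

*(ii) Let $\dim U\le\rho$, and let $Y\subseteq[k]$ have at least $0.9k$ elements. There are vectors $e_i\in E_i\cap U^\perp$ with sum zero, such that $\operatorname{div}(e_i)=1$ for $p$ indices in $Y$ and $e_i=0$ for all other indices.*

**Proof.** (i) In the block of an edge $ij$, only $e_i$ and $e_j$ can be nonzero. They are opposite there, so their contributions cancel.

(ii) The graph induced by $Y$ has a component with more than $0.8k$ vertices. Otherwise some union of components has between $0.1k$ and $0.8k$ vertices, and no edge joins it to the rest of $Y$. So $Y$ contains a tree on $p$ vertices. Choose a root.

Each block has dimension greater than $\dim U$, so it supports a nonzero vector of $U^\perp$. For each tree edge take such a vector, and scale it so that its first nonzero entry is the number of vertices below the edge. Let $e_i$ be the vector of the edge above $i$, minus the vectors of the edges to the children of $i$. These vectors sum to zero. We get $\operatorname{div}(e_i)=1$ at each tree vertex other than the root, and $-(p-1)=1$ at the root. □

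Next we define the sum instance. Put $\beta=4kp$ and $H=\beta^{h+k}$. For a vector $g$ of $h$ digits, write $\langle g\rangle=\sum_l g_l\beta^{l-1}$. Elements of $\mathbb F$ are read as the digits $0,\dots,p-1$. The values are as follows, where $i,j\in[k]$ and $a\in\mathbb F^h$.

| Values | Weight |
|---|---|
| a set $C$ of $kN$ *columns*, all mandatory | $0$ |
| *exits* $(i,a)$ | $2H+\beta^{h+i-1}+\langle a\rangle$ |
| *homes* $(j,a)$ | $H-\langle -a\rangle$ |
| *carries* $g\in\{0,\dots,2kp\}^h$ | $\langle g\rangle$ |

There are three kinds of variables.

- The *rows* form a set $R$, split into groups $R_1,\dots,R_k$ of size $N$. A row in $R_i$ may take any column or any exit $(i,a)$.
- The *reserve* $(j,a)$ may take any column or the home $(j,a)$.
- One further variable may take any carry.

With $T_0$ the total weight of all homes, the target is
$$T=T_0+kH+\sum_{i=1}^k\beta^{h+i-1}+\langle(2kp,\dots,2kp)\rangle .$$
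There are at most $H$ variables and at most $H$ values, and all weights are below $3H$. Hence $\sigma\le4H^2\le4N^8$.

**Theorem 6.** *In every solution, exactly one row of each $R_i$ takes an exit, say $(i,a_i^+)$, and exactly $k$ reserves take columns. If $a_1^-,\dots,a_k^-$ are the vectors of these reserves, then the carry satisfies*
$$g\equiv\sum_j a_j^--\sum_i a_i^+\pmod p. \tag{1}$$
*Conversely, every injective assignment of rows and reserves that has this form is completed to a solution by exactly one carry.*

**Proof.** Suppose that $s$ rows take exits. All columns are used and $|C|=|R|$, so $s$ reserves take columns. The total weight is
$$T_0+sH+\sum_{\text{used exits }(i,a)}\bigl(\beta^{h+i-1}+\langle a\rangle\bigr)+\sum_{\text{unused homes }(j,a)}\langle -a\rangle+\langle g\rangle .$$
This exceeds $T$ if $s>k$. If $s\le k$, each digit position receives at most $2k(p-1)+2kp<\beta$, so we may compare with $T-T_0$ digit by digit.

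Equality holds exactly when $s=k$, each index $i$ occurs once, and each of the lowest $h$ positions sums to $2kp$. The last condition implies (1). Given the other assignments, exactly one carry meets it. □

A *labelling* is a map $\alpha:R\cup C\to\mathbb F^r$ whose sums over $R$ and over $C$ are equal. A labelling $\alpha$ and a matrix $X\in\mathbb F^{r\times h}$ give a *score* to each assignment of a value to a variable.

| Assignment | Condition | Score |
|---|---|---|
| row $\xi$ takes column $c$ | $\alpha(\xi)=\alpha(c)$ | 0 |
| reserve $(j,a)$ takes column $c$ | $Xa=\alpha(c)$ | 0 |
| a reserve takes its home | none | 0 |
| the carry is $g$ | $Xg=0$ | 0 |
| row $\xi$ takes exit $(i,a)$ | $e=Xa-\alpha(\xi)\in E_i$ and $\operatorname{div}(e)=0$ | 0 |
| row $\xi$ takes exit $(i,a)$ | $e=Xa-\alpha(\xi)\in E_i$ and $\operatorname{div}(e)=1$ | 1 |

Every other assignment has score $-k$. The total score is a linear function of the encoding $y$.

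**Theorem 7.** *For every $(\alpha,X)$, the inequality "total score $\le p$" is valid for $Q$.*

**Proof.** A solution has at most $k$ assignments of score 1, so we may assume that it has none of score $-k$. Let $\xi_i$ be the row that takes the exit $(i,a_i^+)$, and put $e_i=Xa_i^+-\alpha(\xi_i)$.

In the equation $\sum_R\alpha=\sum_C\alpha$, cancel each row that takes a column against that column. What remains is $\sum_i\alpha(\xi_i)=\sum_jXa_j^-$. By (1), $\sum_ie_i=-Xg=0$. By Theorem 5(i), the number of assignments of score 1 is a multiple of $p$. It is at most $k<2p$. □

## 4 The Lower Bound

We apply Theorem 1 to the inequalities $(\alpha,X)$ and the following solutions. A *routing* $b$ consists of rows $\xi_i\in R_i$ for $i\in[k]$, distinct columns $c_1,\dots,c_k$, and a bijection $f$ from the other rows to the other columns. Let
$$W=(a_1^+,\dots,a_k^+,a_1^-,\dots,a_k^-)\in\mathbb F^{h\times2k}.$$
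In the solution $(b,W)$, row $\xi_i$ takes the exit $(i,a_i^+)$ and reserve $(j,a_j^-)$ takes $c_j$. The other rows follow $f$, the other reserves take their homes, and Theorem 6 supplies the carry.

We use two independent distributions.

- Under $\mu$, the routing $b$ is uniform. All $\xi_i$ and $c_j$ have label 0. The other rows have independent uniform labels, and $\alpha(f(\xi))=\alpha(\xi)$.
- Under $\nu$, the pair $(X,W)$ is uniform subject to $XW=0$.

Every pair drawn from $\mu\times\nu$ has total score 0, so it is not tight. We show that every rectangle of large measure nevertheless contains a tight pair.

The idea is that such a rectangle controls only a few linear combinations of the rows and columns of $XW$ (Theorem 8). It also lets us pair the $\xi_i$ with the $c_j$ in any way, and give most pairs an arbitrary common label (Theorem 9). For a good pairing (Theorem 10), these labels hide the vectors of Theorem 5(ii) from the controlled combinations.

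The first step adapts an argument of Göös, Lovett, Meka, Watson and Zuckerman [7], with subspaces in place of sets of coordinates.

A *cell* consists of subspaces $U\subseteq\mathbb F^r$ and $V\subseteq\mathbb F^{2k}$ with linear maps $\varphi:U\to\mathbb F^h$ and $\psi:V\to\mathbb F^h$. Its *dimension* is $\dim U+\dim V$. A pair $(X,W)$ lies in the cell if $uX=\varphi(u)$ and $W\lambda=\psi(\lambda)$ for all $u\in U$ and $\lambda\in V$.

A set of matrices $X$ is *rich* for the cell if it carries a probability distribution with two properties:

- Always $uX=\varphi(u)$ for $u\in U$, and $X\psi(\lambda)=0$ for $\lambda\in V$.
- If $u_1,\dots,u_j$ are linearly independent modulo $U$, then $(u_1X,\dots,u_jX)$ takes each value with probability at most $N^{-3j/4}$.

Richness of a set of matrices $W$ is symmetric. We require $W\lambda=\psi(\lambda)$ and $\varphi(u)W=0$, and the same bound for $(W\lambda_1,\dots,W\lambda_j)$ when the $\lambda_i$ are independent modulo $V$.

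**Theorem 8.**

*(i) If $\nu(\mathcal X\times\mathcal W)\ge N^{-\rho/8}$, then $\mathcal X$ and $\mathcal W$ are rich for a common cell of dimension at most $\rho$.*

*(ii) Let $\mathcal X$ and $\mathcal W$ be rich for a common cell. Let $Z\in\mathbb F^{r\times2k}$ satisfy $uZ=0$ for $u\in U$ and $Z\lambda=0$ for $\lambda\in V$. Then $Z=XW$ for some $X\in\mathcal X$ and $W\in\mathcal W$.*

**Proof.** (i) Condition $\nu$ on $\mathcal X\times\mathcal W$. Choose a cell of largest dimension $s$ whose conditional probability is at least $N^{-3s/4}$. The cell of dimension 0 qualifies, so one exists.

A uniform pair $(X,W)$ lies in the chosen cell with probability $N^{-s}$. It satisfies $XW=0$ with probability at least $p^{-2kr}\ge N^{-\rho/8}$. Hence $N^{-3s/4}\le N^{-s+\rho/4}$, which gives $s\le\rho$.

Condition further on the cell, and take the two marginal distributions. They have the first property because $XW=0$. A failure of the second property would give a qualifying cell of dimension $s+j$.

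(ii) Draw $X$ and $W$ independently from the two distributions. By the first property, $XW$ satisfies the conditions imposed on $Z$. A matrix $Z$ satisfying them is determined by the entries $u_iZ\lambda_l$, where the $u_i$ and $\lambda_l$ are bases of complements of $U$ and $V$.

Consider a linear combination of the entries $u_iXW\lambda_l$ whose coefficient matrix has rank $j\ge1$. It can be written as $\sum_{l=1}^j(u'_lX)(W\lambda'_l)$, with the $u'_l$ independent modulo $U$ and the $\lambda'_l$ independent modulo $V$. This is the inner product of two independent random vectors in $\mathbb F^{hj}$. The probability vector of each has squared Euclidean norm at most $N^{-3j/4}$. The character table of $\mathbb F^{hj}$ has operator norm $N^{j/2}$. As in [3], the corresponding Fourier coefficient therefore has modulus at most $N^{-j/4}$.

There are at most $p^{(r+2k)j}$ coefficient matrices of rank $j$. So the nontrivial Fourier coefficients have total modulus at most $\sum_{j\ge1}(p^{r+2k}N^{-1/4})^j<1$. By Fourier inversion, every admissible $Z$ has positive probability. □

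The second step reduces the routings to the index function, and then uses a variant of the full range lemma of [11].

**Theorem 9.** *Let $A$ be a set of labellings and $B$ a set of routings with $\mu(A\times B)\ge2N^{-4\rho}$. For every permutation $\tau$ of $[k]$ there is a set $I\subseteq[k]$ with $|I|\le8\rho$ and the following property. For all $q_1,\dots,q_k\in\mathbb F^r$ with $q_i=0$ on $I$, there is $(\alpha,b)\in A\times B$ such that $f$ preserves labels and $\alpha(\xi_i)=\alpha(c_{\tau(i)})=q_i$ for all $i$.*

**Proof.** Put $\varepsilon=N^{-4\rho}$. Extend $f$ to a bijection $M:R\to C$ by $M(\xi_i)=c_{\tau(i)}$. Routings correspond bijectively to pairs consisting of $M$ and a tuple $(\xi_1,\dots,\xi_k)\in R_1\times\dots\times R_k$. Fix $M$ such that $A\times B$ has conditional probability at least $2\varepsilon$.

Identify the routings for this $M$ with their tuples, and the labellings preserved by $M$ with *tables* $R\to\mathbb F^r$. Conditionally, the tuple is uniform, and the table is uniform among those that vanish on the tuple.

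Let $B_1$ consist of the tuples in $B$ for which such a table lies in $A$ with probability at least $\varepsilon$. Then $|B_1|\ge\varepsilon N^k$. Choose a largest set $I$, with fixed rows $(\xi_i)_{i\in I}$, such that the set $B_2$ of tuples in $B_1$ with these entries has size at least $N^{-|I|/2}|B_1|$. Since $|B_2|\le N^{k-|I|}$, we get $|I|\le8\rho$. By maximality, prescribing the entries on a nonempty set $J$ disjoint from $I$ leaves at most a fraction $N^{-|J|/2}$ of $B_2$.

Now draw a table uniformly from all tables. Any one tuple of $B_2$ shows that, with probability at least $\varepsilon p^{-rk}$, the table lies in $A$ and vanishes on the fixed rows.

Call a row of $R_i$ selected if its label is $q_i$. Apply Theorem 2 to the sets $\{\xi_i:i\notin I\}$ given by the tuples of $B_2$. Splitting pairs of tuples according to the set $J$ of positions outside $I$ where they agree, we get
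$$\Delta/\eta^2\le\sum_{J\ne\emptyset}\bigl(p^rN^{-1/2}\bigr)^{|J|}\le2kp^rN^{-1/2}\le N^{-1/4}.$$
So the probability that none of these sets is fully selected is at most $\exp(-N^{1/4})<\varepsilon p^{-rk}$. Hence some table in $A$ vanishes on the fixed rows and fully selects one of the sets. This table and the corresponding tuple form the required pair. □

Write vectors of $\mathbb F^{2k}$ as $\lambda=(\lambda^+,\lambda^-)$, following the order of the columns of $W$.

**Theorem 10.** *Let $V\subseteq\mathbb F^{2k}$ be a subspace of dimension at most $\rho$. There is a permutation $\tau$ of $[k]$ with the following property. For every $I\subseteq[k]$ with $|I|\le8\rho$, there is a set $Y$ of at least $0.9k$ indices such that $\lambda^+$ is constant on $Y$ for each $\lambda$ in*
$$V_I=\{\lambda\in V:\ \lambda_i^++\lambda^-_{\tau(i)}=0\text{ for all }i\notin I\}.$$

**Proof.** Choose $\tau$ uniformly. The space $V_I$ is cut out of $V$ by at most $\rho$ of its equations, say those indexed by $J$. We bound the probability of a failure with given $I$ and $J$.

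Condition on the values of $\tau$ on $I\cup J$. This determines the subspace $V'$ cut out by the equations in $J$. Call $i$ and $i'$ equivalent if $\lambda_i^+=\lambda_{i'}^+$ for all $\lambda\in V'$. A failure requires that every class has fewer than $0.9k$ elements, and that all equations outside $I$ hold on $V'$.

For a given $j$, the indices $i$ with $\lambda_i^+=-\lambda_j^-$ throughout $V'$ lie in one class. Reveal $\tau^{-1}(j)$ successively for $\lceil k/100\rceil$ indices $j\notin\tau(I\cup J)$. Each is uniform among at least $0.98k$ candidates. The failure probability is therefore at most $(0.9/0.98)^{k/100}\le e^{-800\rho}$.

There are at most $(ek/(8\rho))^{16\rho}\le e^{220\rho}$ pairs $(I,J)$, so some $\tau$ never fails. □

We can now combine the three steps.

**Theorem 11.** *The instance of Section 3.3 satisfies $\mathrm{xc}(Q)\ge\frac12N^{\rho/8}$.*

**Proof.** Let $\mathcal A\times\mathcal B$ be a rectangle of measure at least $2N^{-\rho/8}$ under $\mu\times\nu$. By Theorem 1, it suffices to find a tight pair in it.

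Put $\mathcal A_\alpha=\{X:(\alpha,X)\in\mathcal A\}$ and $\mathcal B_b=\{W:(b,W)\in\mathcal B\}$. With $\mu$-probability at least $N^{-\rho/8}$ we have $\nu(\mathcal A_\alpha\times\mathcal B_b)\ge N^{-\rho/8}$, and then Theorem 8(i) applies. There are at most $(p^rN)^\rho(p^{2k}N)^\rho\le N^{3\rho}$ cells of dimension at most $\rho$. So for one such cell $(U,V,\varphi,\psi)$, the sets
$$A=\{\alpha:\mathcal A_\alpha\text{ is rich for the cell}\},\qquad B=\{b:\mathcal B_b\text{ is rich for the cell}\}$$
satisfy $\mu(A\times B)\ge N^{-3\rho-\rho/8}\ge2N^{-4\rho}$.

Make the following choices, in this order.

1. Take $\tau$ from Theorem 10, applied to $V$.
2. Take $I$ from Theorem 9, applied to $A$, $B$ and $\tau$.
3. Take $Y$ from Theorem 10, for this $I$.
4. Take $e_1,\dots,e_k$ from Theorem 5(ii), applied to $U$ and $Y$.

The linear map $\lambda\mapsto\sum_i\lambda_i^+e_i$ sends $V$ into $U^\perp$. It vanishes on $V_I$, because there $\lambda^+$ is constant on $Y$, while the $e_i$ vanish outside $Y$ and sum to zero. It therefore factors through the map $\lambda\mapsto(\lambda_i^++\lambda_{\tau(i)}^-)_{i\notin I}$, whose kernel in $V$ is $V_I$. Thus there are $q_i\in U^\perp$, with $q_i=0$ on $I$, such that
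$$\sum_i\lambda_i^+e_i+\sum_i\bigl(\lambda_i^++\lambda^-_{\tau(i)}\bigr)q_i=0\qquad\text{for all }\lambda\in V. \tag{2}$$

Theorem 9 gives $(\alpha,b)\in A\times B$ such that $f$ preserves labels and $\alpha(\xi_i)=\alpha(c_{\tau(i)})=q_i$. Let $Z$ have $q_i+e_i$ as its $i$-th column and $q_i$ as its $(k+\tau(i))$-th column. Its columns lie in $U^\perp$, and $Z\lambda=0$ on $V$ by (2). Theorem 8(ii) gives $X\in\mathcal A_\alpha$ and $W\in\mathcal B_b$ with $XW=Z$.

The inequality $(\alpha,X)$ and the solution $(b,W)$ form a pair in the rectangle. Their scores are as follows.

- Rows that follow $f$, and reserves at their homes, score 0.
- The reserves at columns score 0, since $Xa^-_{\tau(i)}=q_i=\alpha(c_{\tau(i)})$.
- The carry scores 0, since $Xg=-\sum_ie_i=0$ by (1).
- At the exits, $Xa_i^+-\alpha(\xi_i)=e_i\in E_i$. Exactly $p$ of them score 1, and the others score 0.

The total score is $p$, so the pair is tight. □

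**Theorem 12.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $K$ and all $n\ge3\sqrt K$, there are domains $D$ of size at most two such that*
$$\mathrm{xc}(P(n,K))\ \ge\ \mathrm{xc}(P(D,K))\ \ge\ K^{\gamma\sqrt{\log K/\log\log K}}.$$

**Proof.** Take the largest prime $p$ with $N^{25}\le K$. We have $\log N=\Theta(p^2\log p)$. By Bertrand's postulate, $\log N=\Theta(\log K)$, and so
$$\rho=\Theta(p)=\Theta\bigl(\sqrt{\log K/\log\log K}\bigr).$$
Since $\sigma\le4N^8$, Theorem 4 applies and gives $\mathrm{xc}(P(D,K))\ge\mathrm{xc}(Q)$. Now use Theorem 11. □

The same instance yields a bound for the hard constraint combined with a plain sum.

**Theorem 13.** *For all sufficiently large $d$ there are $n\le d$ and $T'$ with the following property. The convex hull of the 0/1 encodings of the tuples in $[d]^n$ that satisfy `alldifferent` and $\sum_ix_i=T'$ has extension complexity $d^{\Omega(\sqrt{\log d/\log\log d})}$.*

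**Proof.** Take the largest prime $p$ with $N^{25}\le d$, and let the instance of Section 3.3 have $n-1$ variables. Number its values $j=1,2,\dots$; there are at most $\sigma$ of them. Replace value $j$ by the integer $(2\sigma^2+2)(w_j+1)+j\le d$. Add a variable with domain $[\sigma^2+1]$, and put
$$T'=(2\sigma^2+2)(T+n-1)+\sigma^2+1.$$

Compare quotients and remainders on division by $2\sigma^2+2$. An injective tuple of the old variables extends to one with sum $T'$ exactly when its weight is $T$. Restricting the domains and requiring the mandatory values defines a face, which projects onto $Q$. Conclude as in Theorem 12. □

## 5 Conclusion and Discussion

We have shown that the convex hull of `soft_alldifferent` has no polynomial-size linear formulation in general, once the cost variable is bounded from above. A network with integer capacities contributes two inequalities per arc. So the bound also applies to any network whose integer flows map affinely onto the solutions. With the cost bound added as one inequality and needlessly expensive arcs removed, the network of [8] errs by at most $\sqrt{2K}$ violations. No polynomial-size linear program removes this error altogether.

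Two families of earlier bounds are related. The first concerns matchings: general matchings [16], and bipartite matchings with an exact or odd number of red edges [10], whose facets are studied further in [12]. Our inequalities use vertex labels, as those of [10] do. However, if the colour of an edge depends only on its value, the number of red edges can be prescribed by a capacity, and the hull is compact. The inequalities of [10] also admit a cover by $O(n^4)$ rectangles, whereas ours need superpolynomially many.

The second family concerns knapsack polytopes [14]. Those bounds need superpolynomial weights, since dynamic programming otherwise gives a compact formulation. In `soft_alldifferent`, a weight is a number of variables and hence at most $n$. In our instance, the matching condition and the weight condition each have a compact formulation, and only their intersection does not.

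The lower bound is asymptotic, with large constants, and concerns exact descriptions only. It does not match the upper bound $2^{O(K^{1/3})}n^2$ of Theorem 3. We leave open whether quasi-polynomial size suffices, and how small the additive error of a polynomial-size relaxation can be.

## References

1. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.
2. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
3. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing* 17, 1988.
4. J. Fakcharoenphol, B. Laekhanukit, D. Nanongkai. Faster algorithms for semi-matching problems. arXiv:1004.3363.
5. S. Fiorini, V. Kaibel, K. Pashkovich, D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. arXiv:1111.0444.
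6. M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47, 2018.
7. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 2016.
8. W. J. van Hoeve. A hyper-arc consistency algorithm for the soft alldifferent constraint. *CP*, 2004. arXiv:cs/0407043.
9. S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.
10. X. Jia, O. Svensson, W. Yuan. The exact bipartite matching polytope has exponential extension complexity. *SODA*, 2023. arXiv:2211.09106.
11. S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
12. M. Nägele, C. Nöbel, R. Zenklusen. On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232.
13. T. Petit, J.-C. Régin, C. Bessière. Specific filtering algorithms for over-constrained problems. *CP*, 2001.
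14. S. Pokutta, M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters* 41, 2013.
15. P. Refalo. Linear formulation of constraint programming models and hybrid solvers. *CP*, 2000.
16. T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, 2017.
17. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 1991.
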